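# Constant-Factor Repair of High-Rate MDS Array Codes: Order-Optimal Sub-packetization over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known lower bounds for repairing one prescribed node of an MDS array code force a sub-packetization that grows as the field shrinks. We show that, at rates at least $1/2$, these bounds give the right order for constant-factor repair, even when one code must repair all of its nodes.

Let $r=n-k\ge2$ and $\Lambda=1+\log_q(n/r)$. For every finite field $\mathbb F_q$, every integer $\tau\ge1$ and every $\ell\ge C_\varepsilon r^\tau\Lambda$, we prove that there is an $(n,k,\ell)$ MDS array code in which each node is repaired linearly from the others within a factor $1+1/\tau+\varepsilon$ of the cut-set bound. Consequently, for $r\le k$ and fixed $A>2$, the least sub-packetization allowing factor $A$ is $\Theta_A(r\Lambda)$, uniformly in $n,k,q$. At constant rate we obtain binary MDS array codes with $O(n)$ bits per node and factor $2+\varepsilon$, so the average helper sends $O(1)$ bits. For $r\le k$ we also determine the optimal all-node bandwidth up to an absolute constant whenever $q^\ell\ge\binom nr^{40}$. Finally, for $r\le k$ we give a code with $\ell=O(r\Lambda)$ that repairs every set of at most $r$ failures within a factor $O(\log(n/r))$ of the centralized cut-set bound. The constructions are not explicit.

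## 1 Introduction

An $(n,k,\ell)$ MDS array code over $\mathbb F_q$ places $\ell$ field symbols on each of $n$ nodes, and any $k$ nodes form an information set. Put $r=n-k$. Rebuilding one lost node from the others requires downloading at least
$$\beta_{\rm cut}=(n-1)\ell/r$$
symbols [DGW10]. At fixed redundancy, linear codes that meet this cut-set bound for every node need sub-packetization $\ell$ exponential in $k$ [AG19]. It is therefore natural to ask how small a node can be if some loss in bandwidth is accepted. The answer depends on the field, and the three-way tradeoff between bandwidth, sub-packetization and field size is Open Problem 9 of the survey [RBS22].

The closest earlier construction is due to Guruswami and Rawat [GR17]. It has $\ell=r^\tau$ and bandwidth at most $(1+1/\tau)\beta_{\rm cut}$, but already for $\tau=1$ its MDS property is proved over a field with more than $n^r$ elements. Other work includes product-matrix codes [RSK11], optimal-access codes [YB17], piggybacking [RSR17], $\varepsilon$-MSR codes [RTGE18], Reed–Solomon codes with polynomial sub-packetization [GJ19], and codes over fields of linear size [LLT21]. At constant rate, all earlier MDS codes we know of that come within a constant factor of $\beta_{\rm cut}$ download $\Omega(n\log n)$ bits. A constant number of bits per helper is achieved by full-length Reed–Solomon codes [GW16, DM17], which are far from the cut-set bound, and by algebraic geometry codes [JLX18], which are not MDS.

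Field-dependent lower bounds appear in [GW16, LW26, Wu26a], and the case $r=\ell=2$ is solved in [ZLH25, Wu26b]. Zhang, Li and Hu [ZLH26] derive general bounds from auxiliary mixed-alphabet codes. Their bounds are *local*, meaning that they concern a single repair instance. They ask how much more it costs for one code to serve all instances. We show that, in a range containing every high-rate parameter choice sufficiently above their threshold, the cost is a constant factor.

### 1.1 Our contributions

Let $\beta_{\rm all}$ be the least worst-node bandwidth of linear repair, over all $(n,k,\ell)$ MDS array codes over $\mathbb F_q$. Let $\beta_{\rm one}$ be the same minimum when only one node has to be repaired. Any of the other $n-1$ nodes may help. Throughout, $r\ge2$, $k\ge1$, and
$$\Lambda=1+\log_q(n/r).$$

**Result 1: all-node repair over every field (Theorem 7).** There is an absolute constant $C$ such that, for all $q,n,k$, all integers $\tau\ge1$ and all $0<\varepsilon\le1$,
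$$\ell\ge C\varepsilon^{-2}\log(2/\varepsilon)\,r^\tau\Lambda\quad\Longrightarrow\quad\beta_{\rm all}\le\Big(1+\frac1\tau+\varepsilon\Big)\beta_{\rm cut}.$$
At constant rate, the Guruswami–Rawat tradeoff thus holds over $\mathbb F_2$, up to the additive $\varepsilon$ and a constant factor in $\ell$.

**Result 2: the threshold and the order of the optimum (Theorem 8).** Let $r\le k$. For fixed $A>2$, the least $\ell$ with $\beta_{\rm all}\le A\beta_{\rm cut}$ is $\Theta_A(r\Lambda)$. Moreover, if $q^\ell\ge\binom nr^{40}$, then $\beta_{\rm one}$ and $\beta_{\rm all}$ are both $\Theta(n+n\ell/r)$, with absolute constants.

**Result 3: all failure sets at once (Theorem 9).** Let $r\le k$. For some $\ell=O(r\Lambda)$ there is a scalar MDS code over $\mathbb F_{q^\ell}$ that repairs every set of $h\le r$ nodes within a factor $O(\log(n/r))$ of the centralized cut-set bound. At constant rate this factor is a constant.

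**Table 1.** Repair of every single node at a fixed rate, as $n\to\infty$.

| Code | Bits per node | Bandwidth divided by $\beta_{\rm cut}$ |
|---|---|---|
| Full-length Reed–Solomon [GW16, DM17] | $\Theta(\log n)$ | $\Theta(n/\log n)$ |
| Product-matrix, rate at most $1/2$ [RSK11] | $\Theta(n\log n)$ | $1$ |
| Ye–Barg [YB17] | $\Theta(n^{\lceil n/r\rceil}\log n)$ | $1$ |
| Guruswami–Rawat, $\tau=1$ [GR17] | $O(n^2\log n)$ | at most $2$ |
| Theorem 7, $q=2$, $\tau=1$ | $O_\varepsilon(n)$ | at most $2+\varepsilon$ |

These results do not settle the whole tradeoff. We do not determine $\beta_{\rm all}$ for nodes with far fewer than $\log\binom nr$ bits, and we prove no optimality of the exponent $\tau$ for $\tau\ge2$. Our bounds concern total download, and some helpers send their entire contents.

### 1.2 Technical overview

Repair would be cheap if each node belonged to a parity check involving about $n/r$ nodes. An MDS code has no such check. We instead let the corresponding sparse sums take arbitrary values, and make those values cheap to retrieve. We call them *hidden checks*.

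To do this, place the nodes at rational points of a curve over a small field $K$, and let each node store one element of a large extension $E$. Each hidden check is attached to a pole at a point of large degree. Multiplying a function with this pole by functions defined over $K$ produces many parity checks. At a helper, their coefficients differ only by scalars in $K$, so one trace serves them all. At the pole, their coefficients span a large subspace of $E$.

The resulting code is $E$-linear. A genericity argument for the MDS property therefore requires only the whole node, rather than each transmitted symbol, to range over a large field. This costs $O(\log\binom nr)$ bits per node, which is the order that the lower bound requires anyway.

We then stack many copies of this code and piggyback each layer on the next. The piggybacks repair every layer except the last, and the hidden checks repair the last one.

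Trace repair comes from [GW16], and its use on curves from [JLX18]. The contrast between helper points in a subfield and one point of large degree appears in [TYB17]. Perturbing an evaluation code while keeping it MDS is in the spirit of [BPR17]. The stacking combines the piggybacking of [RSR17] with the coupling pattern of [GR17]. The new ingredient is the hidden-check theorem, Theorem 4.

### 1.3 Organization

Section 2 recalls the lower bounds and the facts about curves that we need. Section 3 constructs codes with hidden checks, and Section 4 stacks them. Section 5 proves the three results. Section 6 states what remains open.

## 2 Preliminaries

An $(n,k,\ell)$ MDS array code over $\mathbb F_q$ is an $\mathbb F_q$-subspace of $(\mathbb F_q^\ell)^n$ whose projection to any $k$ nodes is bijective. In a linear repair scheme for a failure set $\mathcal H$, each node $j\notin\mathcal H$ sends $b_j\ge0$ linear functionals of its contents, and these values determine the contents of $\mathcal H$. The bandwidth is $\sum_jb_j$. For $|\mathcal H|=h\le r$ it is at least $h(n-h)\ell/r$; see [ZLH26]. If no code with given parameters exists, we set $\beta_{\rm one}=\beta_{\rm all}=\infty$.

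We write $\langle x,y\rangle=\sum_jx_jy_j$, and we use
$$\binom nr\ge n,\qquad r\log_q\frac nr\le\log_q\binom nr\le r\log_q\frac{3n}r\le2r\Lambda.\tag{1}$$

### 2.1 The local lower bounds

The next lemma is known. It consists of the Singleton and Plotkin constraints of [ZLH26], the latter going back to [GW16]. We include the proof.

**Lemma 1 (Local bounds).** We have $\beta_{\rm one}\ge\beta_{\rm cut}$. If $r\le k$, then also $\beta_{\rm one}\ge(n-1)\Lambda/5$.

*Proof.* A repair scheme of bandwidth $\beta$ gives an $\ell$-dimensional space $W$ of parity checks whose restriction to helper $j$ has dimension at most $b_j$. A nonzero parity check vanishes on at most $r-1$ nodes, since any $k$ nodes are independent. Hence $W$ restricts injectively to any $r$ helpers, and averaging gives $\beta\ge\beta_{\rm cut}$. It also follows that at least $k$ helpers have $b_j\ge1$, so $\beta\ge k$.

Counting the helpers on which a uniformly random element of $W$ vanishes gives
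$$\sum_jq^{-b_j}\le\frac{(n-1)+(q^\ell-1)(r-1)}{q^\ell}=r-1+\frac k{q^\ell}.$$
The restriction of the code to $k+2$ nodes has distance $3$. Sphere packing gives $1+(k+2)(q^\ell-1)\le q^{2\ell}$, so $k<q^\ell$. Thus $\sum_jq^{-b_j}\le r$, and convexity yields $\beta\ge(n-1)\log_q\frac{n-1}r$.

If $r\le k$, then $\beta/(n-1)\ge1/2$. Therefore $\Lambda\le2+\log_q\frac{n-1}r\le5\beta/(n-1)$. ∎

### 2.2 Function fields

Let $F/K$ be a function field of genus $g$ with finite full constant field $K$ and at least one rational place. Write $\mathcal L(\Delta)$ for the Riemann–Roch space of a divisor $\Delta$. We use the following published facts.

**(F1)** If $\deg\Delta\ge2g-1$, then $\dim\mathcal L(\Delta)=\deg\Delta+1-g$ [Sti09, Theorem 1.5.17]. Adding a multiple of a rational place shows that every divisor satisfies $\dim\mathcal L(\Delta)\le\max\{g,\deg\Delta+1-g\}$.

**(F2)** If $2g+1\le|K|^{(e-1)/2}(|K|^{1/2}-1)$, then $F$ has a place of degree $e$ [Sti09, Corollary 5.2.10].

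**(F3)** If $[E:K]=e$, then the constant field extension $FE/E$ has genus $g$. Rational places remain rational, and a place of degree $e$ splits into $e$ rational places [Sti09, Theorem 3.6.3 and Lemma 5.1.9].

**(F4)** For every prime power $Q$ there is a tower $F_1\subset F_2\subset\cdots$ with full constant field $\mathbb F_{Q^2}$ in which each step is Galois of degree $Q$. The field $F_t$ has genus at most $Q^t$ and at least $(Q-1)Q^t$ rational places [GS96].

**Lemma 2 (Curves of every length).** Let $0<G\le n$. For some $\kappa\le8+2\log_q(n/G)$ with $q^\kappa\ge4$, there is a function field over $\mathbb F_{q^\kappa}$ with genus at most $G$ and more than $n$ rational places.

*Proof.* Let $Q$ be the least power of $q$ with $Q\ge4qn/G$, and let $q^\kappa=Q^2$. Then $Q<4q^2n/G$, which gives the bound on $\kappa$. If $Q^2\ge n$, use the rational function field.

Otherwise $Q<n$, so $G>8$. Let $t$ be least with $N:=(Q-1)Q^t>n$. Then $t\ge2$ and $N/Q\le n$. Let $m$ be the largest power of $q$, possibly $1$, with $N/m>n$. Then $m<Q$ and $N/m\le qn$.

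The group $\mathrm{Gal}(F_t/F_{t-1})$ has prime-power order $Q$, so it has a subgroup of order $m$. The fixed field of this subgroup has at least $N/m>n$ rational places. By the Hurwitz formula, its genus is at most
$$1+\frac{Q^t}m\le1+\frac{qn}{Q-1}\le1+\frac G2\le G.\qquad∎$$

**Lemma 3 (Spanning by multiples).** Let $E/K$ be an extension of finite fields of degree $e$. Let $U\subseteq E$ be a $K$-subspace of dimension at least $u\ge1$. Then $E$ is a sum of at most $\lceil e/u\rceil$ subspaces $\mu U$ with $\mu\in E^*$.

*Proof.* Suppose that $S,T$ are subspaces with $\dim S+\dim T\le e$. There are at most $(|S|-1)(|T|-1)<|E|-1$ quotients of a nonzero element of $S$ by a nonzero element of $T$. Hence $S\cap\mu T=0$ for some $\mu\ne0$.

If instead $\dim S+\dim U>e$, apply this to the orthogonal complements of $S$ and $U$ under the trace form. Since $(\mu U)^\perp=\mu^{-1}U^\perp$, we obtain $S+\mu U=E$ for some $\mu$.

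So every subspace $S$ has a $\mu$ with $\dim(S+\mu U)=\min\{e,\dim S+\dim U\}$. Iterate from $S=0$. ∎

## 3 MDS Codes with Hidden Checks

**Theorem 4 (Hidden checks).** Let $F/K$ have genus $g$ and more than $n$ rational places, with $|K|\ge4$. Let $s\ge1$ and $u\ge0$ be integers with
$$s+3u+4g\le r.\tag{2}$$
Let $E/K$ have degree $e\ge\max\{2,u\}$, with $|E|\ge\binom nr^4$. For any $z_1,\dots,z_u\in E^n$, there is an $r\times n$ matrix over $E$, with rows $\mathbf h_0,\dots,\mathbf h_{r-1}$, that has the following properties.

1. Any $r$ columns are linearly independent.
2. The row $\mathbf h_0$ is the all-one vector, and $\mathbf h_1,\dots,\mathbf h_{s-1}\in K^n$.
3. Put
$$\mathcal C^+=\{c\in E^n:\langle\mathbf h_p,c\rangle=0\text{ for }p=0\text{ and for }s\le p<r\}.$$
For every $a\in[u]$ and every $\mathcal H\subseteq[n]$ with $|\mathcal H|\le u$, there is a scheme that computes $\langle z_a,c\rangle$ for all $c\in\mathcal C^+$. It uses no node of $\mathcal H$, and every other node $j$ sends at most $\lceil e/u\rceil$ $K$-linear functionals of $c_j$.

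*Proof.* **The functions.** Fix distinct rational places $P_\infty,P_1,\dots,P_n$. Since
$$2g+1\le n\le|K|^{e/4}\le|K|^{(e-1)/2}(|K|^{1/2}-1),$$
there is a place $\mathfrak p$ of degree $e$ by (F2). By (F3), we can choose distinct rational places $Q_1,\dots,Q_u$ of $FE$ above $\mathfrak p$. They differ from $P_\infty,P_1,\dots,P_n$ because $e\ge2$. Write $\mathcal L_E$ for Riemann–Roch spaces of $FE$, and put
$$\nu=2u+4g,\qquad V_0=\mathcal L_E(\nu P_\infty+Q_1+\dots+Q_u).$$
For $1\le p<s$, (F1) provides $f_p\in F$ with pole divisor exactly $(\nu+p)P_\infty$. Comparing pole orders shows that the sum
$$V=V_0\oplus Ef_1\oplus\dots\oplus Ef_{s-1}$$
is direct. A nonzero $f\in V$ has pole divisor of degree at most $\nu+s-1+u$, which is at most $r-1$ by (2). It therefore has at most $r-1$ zeros.

For each $a\in[u]$, use (F1) to choose
$$\lambda_a\in\mathcal L_E(2gP_\infty+Q_a)\setminus\mathcal L_E(2gP_\infty).$$
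This function has a simple pole at $Q_a$. Thus $\rho_a(f)=(f/\lambda_a)(Q_a)$ is an $E$-linear functional on $V$, and it vanishes on functions with no pole at $Q_a$.

**The matrix.** For $\gamma\in E$, define
$$\Phi_\gamma:V\to E^n,\qquad\Phi_\gamma(f)=\big(f(P_j)\big)_{j\in[n]}+\gamma\sum_{a=1}^u\rho_a(f)\,z_a.$$
For each $r$-set $R\subseteq[n]$, the map $f\mapsto\Phi_0(f)|_R$ is injective. Hence some maximal minor of $f\mapsto\Phi_\gamma(f)|_R$ is a nonzero polynomial in $\gamma$ of degree at most $r$. Since $|E|>r\binom nr+1$, we can fix $\gamma\ne0$ for which all these maps are injective. Write $\Phi=\Phi_\gamma$.

Call a subspace of $E^n$ *good* if it restricts injectively to every $r$-set. Then $\Phi(V)$ is good. Suppose that $\mathcal P$ is good and $\dim\mathcal P<r$. For each $R$, the vectors $v$ with $v|_R\in\mathcal P|_R$ form a proper subspace of $E^n$. Fewer than $|E|$ proper subspaces cannot cover $E^n$. For a vector $v$ outside all of them, $\mathcal P+Ev$ is good. Repeating this step gives a good $r$-dimensional space containing $\Phi(V)$.

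Choose a basis of this space with $\mathbf h_0=\Phi(1)$ and $\mathbf h_p=\Phi(f_p)$ for $1\le p<s$, such that the span of $\mathbf h_0,\mathbf h_s,\dots,\mathbf h_{r-1}$ contains $\Phi(V_0)$. This is possible because $1\in V_0$, the sum defining $V$ is direct, and $\Phi$ is injective. Property 1 holds because the space is good. Property 2 holds because $1$ and the $f_p$ lie in $F$ and have no pole at any $Q_a$.

**Retrieval.** Fix $a$ and $\mathcal H$, and put
$$\Delta=(2u+2g)P_\infty-\sum_{j\in\mathcal H}P_j,$$
so that $\deg\Delta\ge u+2g$. Let $w\in\mathcal L(\Delta)\subseteq F$. Then $\lambda_aw\in V_0$ and $\rho_a(\lambda_aw)=w(Q_a)$, while $\rho_{a'}(\lambda_aw)=0$ for $a'\ne a$. Every $c\in\mathcal C^+$ is orthogonal to $\Phi(\lambda_aw)$, and $w(P_j)=0$ for $j\in\mathcal H$. Therefore
$$\gamma\,w(Q_a)\langle z_a,c\rangle=-\sum_{j\notin\mathcal H}w(P_j)\lambda_a(P_j)c_j.$$
Multiply by $\mu\in E$ and take the trace to $K$. Since $w(P_j)\in K$, we get
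$$\mathrm{Tr}\big(\mu\,w(Q_a)\,\gamma\langle z_a,c\rangle\big)=-\sum_{j\notin\mathcal H}w(P_j)\,\mathrm{Tr}\big(\mu\lambda_a(P_j)c_j\big).\tag{3}$$
The traces on the right do not depend on $w$.

Let $U=\{w(Q_a):w\in\mathcal L(\Delta)\}$. The map $w\mapsto w(Q_a)$ is $K$-linear with kernel $\mathcal L(\Delta-\mathfrak p)$. By (F1),
$$\dim_KU\ge(\deg\Delta+1-g)-\max\{g,\deg\Delta+1-g-e\}=\min\{\deg\Delta+1-2g,\,e\}\ge u.$$
By Lemma 3, $E=\sum_{\mu\in M}\mu U$ for a set $M$ of size at most $\lceil e/u\rceil$. Node $j\notin\mathcal H$ sends $\mathrm{Tr}(\mu\lambda_a(P_j)c_j)$ for each $\mu\in M$. By (3), these values determine $\mathrm{Tr}(x\gamma\langle z_a,c\rangle)$ for all $x\in E$. Since $\gamma\ne0$, they determine $\langle z_a,c\rangle$. ∎

**Remark.** Retrieval does not use $\mathbf h_1,\dots,\mathbf h_{s-1}$. The next section uses these rows to carry piggybacks.

## 4 Layered Codes

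### 4.1 A stack of base codes

**Proposition 5 (Stacking).** Assume the hypotheses of Theorem 4, with $K=\mathbb F_{q^\kappa}$, $s\ge2$ and $s^\tau\mid e$ for an integer $\tau\ge1$. Put $\ell_1=\kappa e$. For all integers $L\ge1$ and $v\in[\ell_1/4,\ell_1/2]$, there is an $(n,k,L\ell_1+v)$ MDS array code over $\mathbb F_q$ in which every node has a linear repair scheme of bandwidth at most
$$(n-1)\ell_1\left(\frac{(L+1)(1+1/\tau)}s+\frac3{\max\{u,1\}}\right).$$

*Proof.* We use repeatedly that $\lceil n/M\rceil-1\le(n-1)/M$ for positive integers $M$.

**The base code.** If $u\ge1$, partition $[n]$ into $u$ groups of size at most $\lceil n/u\rceil$, and let $z_a$ be the indicator vector of group $a$. Apply Theorem 4. We claim that every coordinate $c_i$ of $c\in\mathcal C^+$ can be recovered from the other nodes with at most
$$3(n-1)\ell_1/\max\{u,1\}\tag{4}$$
symbols of $\mathbb F_q$.

If $u=0$, download all other coordinates and use $\mathbf h_0$. If $u\ge1$, retrieve the sum over the group of $i$ by property 3 with $\mathcal H=\{i\}$, and download the other members of that group. These two steps cost at most $2(n-1)e/u$ and $(n-1)e/u$ symbols of $K$. This proves (4).

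**The stack.** Identify $E$, as a $K$-vector space, with the space of functions $\mathbb Z_s^\tau\to K^{e/s^\tau}$. Give each node $j$ a label $(t_j,y_j)\in[\tau]\times\mathbb Z_s$, using each label at most $\lceil n/(\tau s)\rceil$ times. Let $\mathbf e_t$ be the $t$-th unit vector of $\mathbb Z_s^\tau$. For $c\in E^n$ and $1\le p<s$, define $\Pi_p(c)\in E$ by
$$\Pi_p(c)(x)=\sum_{j:\ x_{t_j}=y_j}c_j(x+p\,\mathbf e_{t_j}).\tag{5}$$
Set $\Pi_p=0$ for $p=0$ and for $s\le p<r$.

Since $q^v\ge|E|^{1/4}\ge n$, there is an $[n,k]$ Reed–Solomon code $\mathcal R$ over $\mathbb F_{q^v}$. For each $j$, choose an injective $\mathbb F_q$-linear map $\iota_j:\mathbb F_{q^v}\to E$ whose values vanish on $\{x:x_{t_j}=y_j\}$. Such a map exists because the functions vanishing there form a space of dimension $(1-1/s)\ell_1\ge v$ over $\mathbb F_q$.

A codeword consists of $\xi\in\mathcal R$ and $c^1,\dots,c^L\in E^n$ such that, with $c^0_j=\iota_j(\xi_j)$,
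$$\langle\mathbf h_p,c^m\rangle=\Pi_p(c^{m-1})\qquad(0\le p<r,\ 1\le m\le L).\tag{6}$$
Node $j$ stores $(\xi_j,c^1_j,\dots,c^L_j)$, which is $L\ell_1+v$ symbols. The code is $\mathbb F_q$-linear.

**The MDS property.** Prescribe the contents of any $k$ nodes. They determine a unique $\xi\in\mathcal R$, and hence $c^0$. Once $c^{m-1}$ is known, property 1 shows that (6) has a unique solution for the $r$ missing coordinates of $c^m$. So there is exactly one codeword with the prescribed contents.

**Repair.** Let the failed node $i$ have label $(t,y)$, and put $S=\{x:x_t=y\}$. The other nodes with this label send everything. Every remaining node $j$ sends $c^m_j|_S$ for $0\le m\le L$. The cost is at most
$$\frac{n-1}{\tau s}(L+1)\ell_1+(n-1)\frac{(L+1)\ell_1}s.\tag{7}$$

For $m\ge1$, equation (6) with $p=0$ says $\sum_jc^m_j=0$, which gives $c^m_i|_S$. Also $c^0_i|_S=0$. Thus every layer of every node is known on $S$.

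Now let $1\le m\le L$, $1\le p<s$ and $x\in S$. The entries of $\mathbf h_p$ lie in $K$, so
$$\Pi_p(c^{m-1})(x)=\langle\mathbf h_p,c^m\rangle(x)=\sum_j(\mathbf h_p)_j\,c^m_j(x)$$
is known. Consider the terms of (5) for $c^{m-1}$ at this $x$.

- If $t_j\ne t$, then $x+p\,\mathbf e_{t_j}\in S$, so the term is known.
- If $t_j=t$, then $y_j=y$. So $j$ has the same label as $i$, and the term is known unless $j=i$.

We therefore learn $c^{m-1}_i(x+p\,\mathbf e_t)$. As $x$ and $p$ vary, these arguments cover the complement of $S$. This recovers $c^0_i,\dots,c^{L-1}_i$, and hence $\xi_i$.

Finally, $c^L\in\mathcal C^+$ by (6), so $c^L_i$ is recovered at cost (4). Adding (4) and (7) gives the bound. ∎

### 4.2 Arbitrary sub-packetization

**Proposition 6 (General upper bound).** Let $0<\delta\le1/14$. Let $\tau\ge1$ and $2\le s\le r-7\lfloor\delta r\rfloor$ be integers, and put
$$\ell_0=4s^\tau\Big(8+2\log_q\frac n{\delta r}\Big)+4\log_q\binom nr.$$
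For every integer $\ell\ge5\ell_0$,
$$\beta_{\rm all}\le\frac{n-1}s\left(\Big(1+\frac1\tau\Big)\ell+\frac{30\,\ell_0}\delta\right).$$

*Proof.* Apply Lemma 2 with $G=\delta r$, and put $u=\lfloor\delta s\rfloor$. Both $g$ and $u$ are at most $\lfloor\delta r\rfloor$, so (2) holds. Let $e$ be the least positive multiple of $4s^\tau$ with $q^{\kappa e}\ge\binom nr^4$. The hypotheses of Proposition 5 hold, and $\ell_1=\kappa e$ satisfies $4\mid\ell_1$ and $\ell_1\le\ell_0$.

Write $\ell=L\ell_1+v$ with $L\ge4$ and $\ell_1\le v<2\ell_1$. Split $L$ into four positive integers, and split $v$ into four integers in $[\ell_1/4,\ell_1/2]$. Take the nodewise direct sum of the four corresponding codes from Proposition 5. This is an $(n,k,\ell)$ MDS array code. Repairing the summands separately costs at most
$$(n-1)\left(\frac{(L+4)\ell_1(1+1/\tau)}s+\frac{12\,\ell_1}{\max\{u,1\}}\right).$$
The claim follows from $(L+4)\ell_1\le\ell+3\ell_1$ and $\max\{u,1\}\ge\delta s/2$. ∎

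## 5 Bandwidth Bounds

### 5.1 Single failures

**Theorem 7 (All-node repair over every field).** There is an absolute constant $C$ with the following property. For every prime power $q$, all $k\ge1$ and $r\ge2$, every integer $\tau\ge1$, every $0<\varepsilon\le1$ and every integer $\ell\ge C\varepsilon^{-2}\log(2/\varepsilon)\,r^\tau\Lambda$,
$$\beta_{\rm all}\le(1+1/\tau+\varepsilon)\,\beta_{\rm cut}.$$

*Proof.* Take $\delta=\varepsilon/22$ and $s=r-7\lfloor\delta r\rfloor\ge(1-7\delta)r$. Either $s=r$, or $r\ge22$ and $s\ge r/2$. In both cases $s\ge2$.

By (1), $\ell_0=O(\log(2/\varepsilon)\,r^\tau\Lambda)$. For a suitable $C$, we therefore have $\ell\ge30\ell_0/\delta^2$. Proposition 6 gives
$$\frac{\beta_{\rm all}}{\beta_{\rm cut}}\le\frac{1+1/\tau+\delta}{1-7\delta}\le1+\frac1\tau+\varepsilon.$$
The last inequality holds because $(1+1/\tau+\varepsilon)(1-7\delta)\ge1+1/\tau+\varepsilon-21\delta$. ∎

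**Theorem 8 (Threshold and order of the optimum).** Let $2\le r\le k$.

1. For every $A>2$, the least $\ell$ with $\beta_{\rm all}\le A\beta_{\rm cut}$ is $\Theta_A(r\Lambda)$. The same holds for $\beta_{\rm one}$.
2. If $q^\ell\ge\binom nr^{40}$, then $\beta_{\rm one}$ and $\beta_{\rm all}$ are $\Theta(n+n\ell/r)$, with absolute constants.

*Proof.* We always have $\beta_{\rm one}\le\beta_{\rm all}$.

For part 1, if $\beta_{\rm one}\le A\beta_{\rm cut}$, then Lemma 1 gives $\ell\ge r\Lambda/(5A)$. Theorem 7 with $\tau=1$ and $\varepsilon=\min\{1,A-2\}$ gives the matching upper bound.

For part 2, the lower bound follows from Lemma 1 and $\Lambda\ge1$. By (1), the hypothesis gives $\Lambda\le1+\ell/r$. It is therefore enough to prove $\beta_{\rm all}=O(n(\Lambda+\ell/r))$. Put
$$s=\min\big\{\lfloor r/2\rfloor,\ \lfloor\ell/(640\Lambda)\rfloor\big\}.$$

If $s\le1$, then $r\le3$ or $\ell<1280\Lambda$. Take a Reed–Solomon code over $\mathbb F_{q^\ell}$ and download $k$ whole nodes. This costs $k\ell=O(n(\Lambda+\ell/r))$.

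If $s\ge2$, apply Proposition 6 with $\tau=1$ and $\delta=1/14$. Since $8+2\log_q(14n/r)\le16\Lambda$, we have
$$\ell_0\le64s\Lambda+4\log_q\binom nr\le\frac\ell{10}+\frac\ell{10}=\frac\ell5.$$
Hence $\beta_{\rm all}\le86(n-1)\ell/s=O(n(\Lambda+\ell/r))$. ∎

**Remark.** These theorems bound the local-to-global gap raised in [ZLH26], for single failures. In the range of Theorem 7 with $\tau=1$, we have $\beta_{\rm all}\le(2+\varepsilon)\beta_{\rm one}$. In the range of Theorem 8(2), the ratio is bounded by an absolute constant.

### 5.2 Multiple failures

For several failures, we hide the rows of a sparse parity-check matrix.

**Theorem 9 (All failure sets).** Let $2\le r\le k$, and let $q$ be any prime power. For some $\ell=O(r\Lambda)$ there is an $\mathbb F_{q^\ell}$-linear $[n,k]$ MDS code in which every set of $h$ nodes, $1\le h\le r$, has an $\mathbb F_q$-linear repair scheme of bandwidth
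$$O\Big(\log\frac nr\Big)\cdot\frac{h(n-h)\ell}r.$$
The implied constants are absolute.

*Proof.* In any MDS code, if $h>r/24$, then downloading $k$ whole nodes costs at most $24h(n-h)\ell/r$. For $r<24$, a Reed–Solomon code with $\ell=\lceil\log_qn\rceil$ therefore suffices. Assume $r\ge24$, and put
$$u'=\lfloor r/12\rfloor,\qquad u=2u',\qquad h_0=\lfloor r/24\rfloor\le u'/2.$$
It remains to treat $h\le h_0$.

Apply Lemma 2 with $G=r/16$, obtaining a function field over $K=\mathbb F_{q^\kappa}$. Then (2) holds with $s=1$. Let $E/K$ have the least degree $e\ge u$ for which $|E|\ge\binom nr^4$. By (1), $\ell:=\kappa e=O(r\Lambda)$.

**A sparse graph.** Let $D=\lceil\log_2(144n/u')\rceil=O(\log(n/r))$. Join each node to $D$ independent uniformly random vertices of $[u']$. For $1\le h\le h_0$, the probability that some $h$ nodes have all their neighbors in a set of size $h$ is at most
$$\binom nh\binom{u'}h\Big(\frac h{u'}\Big)^{Dh}\le\left(\frac{9n}{u'}\Big(\frac h{u'}\Big)^{D-2}\right)^h\le4^{-h}.$$
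These probabilities sum to less than $1$. By Hall's theorem, there is a graph with at most $nD$ edges in which every set of $h_0$ nodes can be matched into $[u']$.

Put $\omega=\lceil nD/u'\rceil$. Split each vertex of $[u']$ into as few vertices of degree at most $\omega$ as possible. This preserves the matchings and leaves at most $u'+nD/\omega\le u$ vertices. Add isolated vertices to make exactly $u$.

**The hidden checks.** Form a $u\times n$ matrix with independent variables at the edges and zeros elsewhere. By the matchings, every set of $h_0$ columns has a maximal minor that is a nonzero polynomial of degree $h_0$. Since $h_0\le r\le n/2$, the product of these minors has degree at most $r\binom nr<|E|$. We can therefore specialize the variables in $E$ so that any $h_0$ columns are independent.

Let $z_1,\dots,z_u$ be the resulting rows. Each has at most $\omega$ nonzero entries. Apply Theorem 4 with $s=1$. Then $\mathcal C^+$ is defined by all $r$ rows, so it is an $E$-linear $[n,k]$ MDS code.

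**Repair.** Let $|\mathcal H|=h\le h_0$. Choose $h$ of the rows $z_a$ whose restrictions to $\mathcal H$ are independent. Retrieve their values $\langle z_a,c\rangle$ by property 3, and download every surviving node in their supports. This leaves an invertible linear system for $(c_j)_{j\in\mathcal H}$. The bandwidth is at most
$$\kappa\big(h(n-h)\lceil e/u\rceil+h\omega e\big)=O(D)\cdot\frac{h(n-h)\ell}r,$$
where we used $e\ge u$, $u'\ge r/24$ and $n\le2(n-h)$. ∎

## 6 Conclusion

For rates at least $1/2$ and any fixed factor greater than $2$, linear repair within that factor of the cut-set bound becomes possible at sub-packetization of order $r(1+\log_q(n/r))$. This holds over every finite field, and the order is the same for one node as for all nodes. Hidden checks make this possible because the large field needed for the MDS property is used only at the level of a whole node.

Three questions remain. The first is whether $\beta_{\rm all}=O(\beta_{\rm one})$ for all parameters when nodes have far fewer than $\log\binom nr$ bits, where our genericity argument fails. The second is whether factor $1+\varepsilon$ is attainable over every field with $\ell=O_\varepsilon(r\Lambda)$. The third is to make the choices in Theorem 4 explicit.

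## References

[AG19] O. Alrabiah and V. Guruswami. An exponential lower bound on the sub-packetization of MSR codes. STOC 2019. arXiv:1901.05112.

[BPR17] P. Beelen, S. Puchinger and J. Rosenkilde. Twisted Reed–Solomon codes. ISIT 2017.

[DGW10] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran. Network coding for distributed storage systems. IEEE Trans. Inf. Theory, 2010.

[DM17] H. Dau and O. Milenkovic. Optimal repair schemes for some families of full-length Reed–Solomon codes. ISIT 2017.

[GJ19] V. Guruswami and H. Jiang. Near-optimal repair of Reed–Solomon codes with low sub-packetization. ISIT 2019.

[GR17] V. Guruswami and A. S. Rawat. New MDS codes with small sub-packetization and near-optimal repair bandwidth. arXiv:1608.00191; conference version in SODA 2017.

[GS96] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory 61, 1996.

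[GW16] V. Guruswami and M. Wootters. Repairing Reed–Solomon codes. STOC 2016.

[JLX18] L. Jin, Y. Luo and C. Xing. Repairing algebraic geometry codes. IEEE Trans. Inf. Theory, 2018.

[LLT21] J. Li, Y. Liu and X. Tang. A systematic construction of MDS codes with small sub-packetization level and near-optimal repair bandwidth. IEEE Trans. Inf. Theory, 2021.

[LW26] H. Liu and H. Wu. Linear exact repair in MDS array codes: a general lower bound and its attainability. arXiv:2604.04519.

[RBS22] V. Ramkumar, S. B. Balaji, B. Sasidharan, M. Vajha, M. N. Krishnan and P. V. Kumar. Codes for distributed storage. Found. Trends Commun. Inf. Theory, 2022.

[RSK11] K. V. Rashmi, N. B. Shah and P. V. Kumar. Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction. IEEE Trans. Inf. Theory, 2011.

[RSR17] K. V. Rashmi, N. B. Shah and K. Ramchandran. A piggybacking design framework for read- and download-efficient distributed storage codes. IEEE Trans. Inf. Theory, 2017.

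[RTGE18] A. S. Rawat, I. Tamo, V. Guruswami and K. Efremenko. MDS code constructions with small sub-packetization and near-optimal repair bandwidth. IEEE Trans. Inf. Theory, 2018.

[Sti09] H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd edition. Springer, 2009.

[TYB17] I. Tamo, M. Ye and A. Barg. Optimal repair of Reed–Solomon codes: achieving the cut-set bound. FOCS 2017.

[Wu26a] H. Wu. The incidence-multiplicity bound for linear exact repair in MDS array codes. arXiv:2604.05692.

[Wu26b] H. Wu. Optimal repair bandwidth and repair I/O of $(n,n-2,2)$ MDS array codes. arXiv:2605.10508.

[YB17] M. Ye and A. Barg. Explicit constructions of optimal-access MDS codes with nearly optimal sub-packetization. IEEE Trans. Inf. Theory, 2017.

[ZLH25] Z. Zhang, G. Li and S. Hu. Optimal repair of $(k+2,k,2)$ MDS array codes. arXiv:2509.21036.

[ZLH26] Z. Zhang, G. Li and S. Hu. From linear exact repair to mixed-alphabet codes: the bandwidth-subpacketization tradeoff of MDS array codes. arXiv:2610.29144.
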